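# On the posterior of a Dirichlet mixture: a short proof of Lo's theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a random density be formed by mixing a nonnegative, normalized, measurable kernel against a Dirichlet process whose index measure is finite and nonzero, atoms being allowed. We give a short proof of the formulas of Lo (1984) for the posterior distribution and the posterior mean density, valid for almost every sample. Both follow from one identity for prior moments, which is multilinear and so need only be checked on histograms. The conjugacy of the Dirichlet process is not used.

*Key words and phrases.* Dirichlet process, mixture, density estimation, moments, partitions.

## 1. Introduction and summary

Lo (1984) showed that the posterior in a Dirichlet mixture model is a mixture of Dirichlet processes, and wrote the Bayes estimate of the density as a sum over partitions of the sample. His proof extends the conjugacy theorem of Ferguson (1973) to a Fubini-type formula, iterates that formula, groups the resulting $n!$ integrals by a counting lemma, and finally inserts a new point into a partition. The later proofs known to us also rest on conjugacy or on a disintegration formula of similar strength (see Remark 2.1).

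Here only the insertion step is kept. Two observations replace the rest. First, the unnormalized formulas are linear in each of the functions $K(X_i,\cdot)$, so these may be taken to be indicators of sets of one finite partition, where every expression is the same product of $n$ numbers. Second, a monomial test function of the mixing distribution has the same form as the likelihood of further observations, so the prior moments already contain the posterior. Apart from general measure theory, the only input is the normalizing constant of the finite-dimensional Dirichlet density.

Section 2 contains the whole proof. Section 3 looks at special choices of the kernel, and Section 4 records what the argument uses.

## 2. Prior moments and posterior distributions

Let $\mathscr X$ and $\mathscr R$ be Borel subsets of Euclidean spaces. Let $K:\mathscr X\times\mathscr R\to[0,\infty)$ be measurable, with $\int K(x,u)\,dx=1$ for every $u$. Write $\Theta$ for the set of distributions on $\mathscr R$ and $\mathscr A$ for its Borel $\sigma$-field under weak convergence. This is the $\sigma$-field generated by the maps $G\mapsto G(B)$, $B$ Borel (Bertsekas and Shreve, 1978, Proposition 7.25). We write $\beta(h)=\int h\,d\beta$ and $t^{[n]}=t(t+1)\cdots(t+n-1)$, with $t^{[0]}=1$ and $0\cdot\infty=0$.

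Let $\alpha$ be a finite measure on $\mathscr R$ of total mass $a>0$. The Dirichlet probability $\mathscr P_\alpha$ on $\Theta$ is defined by requiring that, for each measurable partition $A_1,\dots,A_k$ of $\mathscr R$, the vector $(G(A_j))$ be Dirichlet with parameters $a_j=\alpha(A_j)$. The integral of $\prod p_j^{a_j-1}$ over the simplex is $\prod\Gamma(a_j)/\Gamma(a)$. Hence, for nonnegative integers $n_j$ with sum $n$,

$$
a^{[n]}\int_\Theta\prod_{j=1}^k G(A_j)^{n_j}\,\mathscr P_\alpha(dG)=\prod_{j=1}^k a_j^{[n_j]}. \tag{2.1}
$$

This remains true when some $a_j=0$, since then $G(A_j)=0$ almost surely.

For $\mathbf u\in\mathscr R^n$ put $\alpha_{\mathbf u}=\alpha+\sum_{i=1}^n\delta_{u_i}$, and define a measure on $\mathscr R^n$ by

$$
m_{n,\alpha}(d\mathbf u)=\prod_{i=1}^n\Big(\alpha+\sum_{\ell<i}\delta_{u_\ell}\Big)(du_i).
$$

Cutting the product of $n+r$ factors after the $n$th gives

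$$
m_{n+r,\alpha}(d\mathbf u,d\mathbf v)=m_{n,\alpha}(d\mathbf u)\,m_{r,\alpha_{\mathbf u}}(d\mathbf v). \tag{2.2}
$$

Given measurable functions $h_1,h_2,\ldots:\mathscr R\to[0,\infty)$, put $h_C=\prod_{\ell\in C}h_\ell$. For a partition $\mathbf P$ of $\{1,\dots,n\}$ into cells $C$, define

$$
\phi(\mathbf P)=\prod_{C\in\mathbf P}(|C|-1)!\,\alpha(h_C),\qquad S_n=\sum_{\mathbf P}\phi(\mathbf P),\qquad S_0=1. \tag{2.3}
$$

Each partition of $\{1,\dots,n+1\}$ arises exactly once from such a $\mathbf P$, either by making $n+1$ a new cell or by adding it to a cell $C$. The second operation changes $(|C|-1)!$ into $|C|!$. Therefore, if $S_n<\infty$,

$$
S_{n+1}=\sum_{\mathbf P:\,\phi(\mathbf P)>0}\phi(\mathbf P)\left\{\alpha(h_{n+1})+\sum_{C\in\mathbf P}|C|\,\frac{\alpha(h_{n+1}h_C)}{\alpha(h_C)}\right\}. \tag{2.4}
$$

The omitted $\mathbf P$ contribute nothing, because $\alpha(h_C)=0$ implies $\alpha(h_{n+1}h_C)=0$.

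**Lemma 1.** *For every finite measure $\alpha$ of mass $a>0$ and all measurable $h_1,\dots,h_n:\mathscr R\to[0,\infty)$,*

$$
a^{[n]}\int_\Theta\prod_{i=1}^nG(h_i)\,\mathscr P_\alpha(dG)=\int_{\mathscr R^n}\prod_{i=1}^nh_i(u_i)\,m_{n,\alpha}(d\mathbf u)=S_n. \tag{2.5}
$$

**Proof.** All three members are additive and positively homogeneous in each $h_i$. For $S_n$ this holds because $i$ lies in exactly one cell of $\mathbf P$. All three also respect increasing limits. Approximating by simple functions and expanding, we may thus assume that $h_i=1_{B_i}$, where each $B_i$ is one of the sets of a single finite measurable partition of $\mathscr R$. Put

$$
b_i=\alpha(B_i)+\#\{\ell<i:B_\ell=B_i\}.
$$

We show that each member equals $b_1\cdots b_n$.

For the first member this is (2.1).

For the second, $(\alpha+\sum_{\ell<i}\delta_{u_\ell})(B_i)=b_i$ whenever $u_\ell\in B_\ell$ for all $\ell<i$. Integrate out $u_n,\dots,u_1$ in turn.

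For the third, use (2.4) to pass from $S_{i-1}$ to $S_i$. If $\phi(\mathbf P)>0$, the sets $B_\ell$, $\ell\in C$, coincide for each cell $C$. The ratio in (2.4) is then $1$ if this common set is $B_i$, and $0$ otherwise. So the expression in braces is $b_i$, and $S_i=b_iS_{i-1}$. □

Now let $G\sim\mathscr P_\alpha$ and, given $G$, let $X_1,\dots,X_n$ ($n\ge1$) be independent with density $f(x\mid G)=\int K(x,u)\,G(du)$. From here on take $h_i=K(X_i,\cdot)$ for $i\le n$, and put

$$
L(G)=\prod_{i=1}^nG(h_i),\qquad \mu(d\mathbf u)=\prod_{i=1}^nh_i(u_i)\,m_{n,\alpha}(d\mathbf u).
$$

Thus $L$ is the likelihood, and $\mu$ is Lo's $\mu_{n,K,\alpha}$. By Lemma 1,

$$
a^{[n]}\int L\,d\mathscr P_\alpha=\mu(\mathscr R^n)=S_n.
$$

So $S_n/a^{[n]}$ is the marginal density of the sample, and $0<S_n<\infty$ with probability one. For every such sample, Bayes' formula gives the posterior expectation

$$
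E^{\mathbf X}g(G)=\frac{\int gL\,d\mathscr P_\alpha}{\int L\,d\mathscr P_\alpha}. \tag{2.6}
$$

To identify it we use the monotone class theorem (Dellacherie and Meyer, 1978, Theorem I.21). Suppose that a vector space of bounded functions contains the constants, is closed under uniformly bounded pointwise limits, and contains a family $\mathscr M$ closed under multiplication. Then it contains all bounded $\sigma(\mathscr M)$-measurable functions.

**Theorem 1** (Lo). *For every sample with $0<S_n<\infty$, hence for almost every sample,*

$$
E^{\mathbf X}g(G)=\frac{\int_{\mathscr R^n}\int_\Theta g(G)\,\mathscr P_{\alpha_{\mathbf u}}(dG)\,\mu(d\mathbf u)}{\mu(\mathscr R^n)} \tag{2.7}
$$

*for every $\mathscr A$-measurable $g$ that is nonnegative or integrable under the posterior.*

A $\mathscr P_\alpha$-integrable $g$ is integrable under the posterior for almost every sample, so that case is included.

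**Proof.** First let $g(G)=G(D_1)\cdots G(D_r)$, where the $D_i$ are Borel sets, and put $D=D_1\times\cdots\times D_r$. Apply Lemma 1 to the $n+r$ functions $h_1,\dots,h_n,1_{D_1},\dots,1_{D_r}$ and use (2.2). Then apply Lemma 1 to the measure $\alpha_{\mathbf u}$, whose mass is $a+n$. This gives

$$
a^{[n+r]}\int gL\,d\mathscr P_\alpha=\int m_{r,\alpha_{\mathbf u}}(D)\,\mu(d\mathbf u)=(a+n)^{[r]}\iint g\,d\mathscr P_{\alpha_{\mathbf u}}\,\mu(d\mathbf u).
$$

Dividing by $a^{[n+r]}\int L\,d\mathscr P_\alpha=(a+n)^{[r]}\mu(\mathscr R^n)$ yields (2.7). The inner integral is measurable in $\mathbf u$, being a constant multiple of $m_{r,\alpha_{\mathbf u}}(D)$.

These products $g$ are closed under multiplication and generate $\mathscr A$. The bounded measurable $g$ for which the inner integral is measurable and (2.7) holds form a vector space that contains the constants. By dominated convergence it is closed under uniformly bounded pointwise limits. It therefore contains every bounded measurable $g$. Monotone convergence and the decomposition $g=g^+-g^-$ finish the proof. □

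The posterior mean of $f(x\mid G)$, which is the Bayes estimate for weighted squared error loss when the posterior risk is finite, does not even require Theorem 1.

**Theorem 2** (Lo). *For every sample with $0<S_n<\infty$ and every $x\in\mathscr X$, as an identity in $[0,\infty]$,*

$$
\begin{aligned}
E^{\mathbf X}f(x\mid G)={}&\frac{a}{a+n}\int K(x,u)\,\frac{\alpha(du)}{a}\\
&+\frac{n}{a+n}\sum_{\mathbf P}W(\mathbf P)\sum_{C\in\mathbf P}\frac{|C|}{n}\,
\frac{\int K(x,u)\prod_{\ell\in C}K(X_\ell,u)\,\alpha(du)}{\int\prod_{\ell\in C}K(X_\ell,u)\,\alpha(du)},
\end{aligned} \tag{2.8}
$$

*where $W(\mathbf P)=\phi(\mathbf P)/S_n$ and partitions of weight zero are omitted.*

**Proof.** Take $h_{n+1}=K(x,\cdot)$. By (2.6) and Lemma 1, the left side equals $S_{n+1}/\{(a+n)S_n\}$. Substitute (2.4). □

**Remark 2.1.** The identities in Lemma 1 are known. The first is the urn description of Blackwell and MacQueen (1973), who also compute on finite partitions. Our proof of Theorem 1 is a moment version of the familiar idea that the posterior continues their urn. The second identity is Lo's Lemma 2, which he reports was proved by induction by Ghorai and Rubin (1982). Related formulas for Dirichlet moments appear in Kerov and Tsilevich (2004) and Dello Schiavo (2019). Identity (2.4) is the last step of Lo's proof and is the seating rule of the Chinese restaurant process (Pitman, 2006).

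What is offered here is the route to the two theorems. The usual route introduces latent variables and combines conjugacy with the law of their ties (Antoniak, 1974; Ghosal and van der Vaart, 2017, Chapters 4 and 5). Ishwaran and James (2003) extend Lo's Fubini argument to species sampling priors, and James (2002) works with disintegrations of a Poisson process. Last and Picker (2026) note that the $n$-point disintegration formula follows by induction from the one-point formula, and read off the moments from it. The one-point formula is Lo's Lemma 1, found earlier by Hjort (see Hjort, 2026). In each of these treatments a conditional law of a random measure must be established first. Above, the moments come first, and they determine the conditional law.

## 3. The choice of $K$ and some examples

Nothing in this section is needed for the proofs.

Suppose that $\mathscr X=\mathscr R$ is partitioned into bins $\Delta_j$ of finite positive Lebesgue measure $|\Delta_j|$, and that $K(\cdot,u)$ is uniform on the bin containing $u$. If $n_j$ observations fall in $\Delta_j$, then (2.8) becomes

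$$
E^{\mathbf X}f(x\mid G)=\frac{\alpha(\Delta_j)+n_j}{(a+n)\,|\Delta_j|},\qquad x\in\Delta_j.
$$

Lo mentions this as an easy special case. The numerator is the number $b_{n+1}$ in the proof of Lemma 1. That proof shows that this computation, made for arbitrary finite partitions, already gives the general case.

The proof of Theorem 1 applies to any nonnegative measurable $h_i$ with $0<S_n<\infty$. With $n=1$ and $h_1=1_A$ it gives, for $g\ge0$,

$$
\int g(G)\,G(A)\,\mathscr P_\alpha(dG)=\int_A\int g\,d\mathscr P_{\alpha+\delta_u}\,\frac{\alpha(du)}{a},
$$

both sides being zero if $\alpha(A)=0$. This is Ferguson's conjugacy theorem for one observation, obtained here as a consequence.

The proviso $0<S_n<\infty$ says only that the denominator in Lo's formula is meaningful. It does not follow from his standing assumption that $\int K(x,u)\,\alpha(du)<\infty$ for all $x$, an assumption we have not needed. For example, on the real line take $K(x,u)=\frac12(x-u)^{-1/2}$ for $0<x-u<1$ and $K=0$ otherwise, and let $\alpha$ be uniform on $(0,1)$. His assumption holds, yet $S_2=\infty$ on the null set $X_1=X_2\in(0,1)$. For $n=1$ and $X_1\in(0,1)$, both sides of (2.8) are infinite at $x=X_1$.

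## 4. Concluding remarks

Theorem 2 uses only Bayes' formula, the insertion identity (2.4), and the equality of the outer members of (2.5). Theorem 1 uses only Bayes' formula, the splitting (2.2), the first equality in (2.5), and the monotone class theorem. No latent variables, stick-breaking or gamma process enter, and atoms of $\alpha$ need no separate treatment.

The Euclidean setting is also inessential. The proofs apply to any measurable space $\mathscr R$ on which the Dirichlet probabilities exist, with $\mathscr A$ generated by the maps $G\mapsto G(B)$, and to kernels that are densities with respect to any $\sigma$-finite measure.
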